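# Laplacian Representations Need Connectivity Only on Rare States

Claude

*Autonomous unpublished manuscript*

## Abstract

The low eigenvectors of the symmetrized Laplacian are a standard reward-free representation in reinforcement learning. For non-reversible dynamics, the guarantee of Giorgi et al. (2026) on value function approximation diverges as the algebraic connectivity $\lambda_2$ tends to zero. We ask where in the state space this error lies, and prove that the divergence can be confined to a set of arbitrarily small stationary mass. For rewards in $[0,1]$, the first $k$ eigenvectors approximate the value function outside a set of mass $\delta$ with root mean square error at most $7k/(\lambda_{k+1}\sqrt\delta)$. More precisely, $\lambda_2$ is replaced by $\max_{j\le k}\lambda_{j+1}/j^2$, and the resulting bound is optimal up to an absolute constant. The same features satisfy the same bound for the *optimal* value function of every such reward, uniformly in the discount factor. When no state is discarded, the mean absolute error grows only logarithmically in $1/\lambda_2$. This rate is also optimal, and it is attained by damping the least-squares coefficients. Ordinary least squares, in contrast, can be wrong by order $\lambda_2^{-1/2}$ at every state.

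## 1. Introduction

Linear value function approximation requires features that are fixed before the value function is known. A common choice is to let a behavior policy explore the environment and to take the first $k$ eigenvectors of the Laplacian of its transition graph (Mahadevan & Maggioni, 2007). These features do not depend on the reward, and they can be learned from trajectories through the Graph Drawing Objective (GDO; Wu et al., 2019).

If the behavior chain is reversible, the analysis is immediate. The differential value function $v$ solves $Lv=\bar r$, where $\bar r$ is the centered reward, so its projection $\Pi_kv$ has error at most $\|\bar r\|_\Phi/\lambda_{k+1}$. In general, however, the Laplacian is symmetrized and forgets the direction of each transition. For this case, Giorgi et al. (2026, Lemma 3.4) prove

$$
\|v-\Pi_kv\|_\Phi\le \frac{\|\bar r\|_\Phi}{\sqrt{\lambda_2\lambda_{k+1}}},\tag{1}
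$$

and identify connectivity as the quantity that governs the approximation.

According to (1), a single narrow passage may spoil the representation, even when $k$ is large enough to resolve it. But a root mean square bound does not tell a poor fit everywhere from a very poor fit on a few states. We therefore ask: **does poor connectivity harm the representation at a typical state?** We show that it does not, provided the coefficients are fitted appropriately, and we identify the spectral quantity that matters instead.

**Our contribution.** For an arbitrary ergodic behavior chain, we prove the following.

1. Outside a set of stationary mass $\delta$, bound (1) holds, up to a factor $O(\delta^{-1/2})$, with $\lambda_2$ replaced by
$$\Lambda_k:=\max_{1\le j\le k}\frac{\lambda_{j+1}}{j^2}\ \ge\ \max\Big\{\lambda_2,\frac{\lambda_{k+1}}{k^2}\Big\}.$$
For bounded rewards, the theorem also covers optimal value functions, with no dependence on the horizon. For these, an analogue of (1) is false even when $\lambda_2=1/2$.
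2. An explicit damping of the least-squares fit has mean absolute error logarithmic in $1/\lambda_2$ over the whole state space.
3. Both bounds are optimal up to absolute constants for every $k\ge2$, and ordinary least squares attains neither.

For policy evaluation, we also show that one exceptional set serves all rewards, at an extra cost of $O(\sqrt k)$. Proofs are in the appendices.

## 2. Preliminaries

**Notation.** Let $\phi$ be a positive probability distribution on a finite set $\mathcal S$, and let $\Phi=\mathrm{diag}(\phi)$. We write $\langle f,g\rangle=f^\top\Phi g$, $\|f\|_\Phi^2=\langle f,f\rangle$ and $\|f\|_1=\sum_x\phi(x)|f(x)|$, so that $\|f\|_1\le\|f\|_\Phi$. The length of a union of intervals $J$ is $|J|$.

**The MDP and its value functions.** Fix a finite Markov decision process (MDP) and a behavior policy $\pi$. Its transition matrix $P$ is assumed irreducible and aperiodic, with stationary distribution $\phi$. Nothing is assumed about other policies. Let $r$ be the expected reward under $\pi$ and $\bar r=r-\langle r,\mathbf 1\rangle\mathbf 1$. The differential value function $v$ is the mean-zero solution of $v=\bar r+Pv$. The optimal discounted value function is denoted by $v^*_\gamma$.

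**The Laplacian representation.** Following Chung (2005) and Giorgi et al. (2026), let

$$L=I-\tfrac12\big(P+\Phi^{-1}P^\top\Phi\big).$$

If $X\sim\phi$ and $Y\sim P(X,\cdot)$, then

$$\langle f,Lg\rangle=\tfrac12\,\mathbb E\big[(f(X)-f(Y))(g(X)-g(Y))\big].\tag{2}$$

The energy of $f$ is $\mathcal E(f)=\langle f,Lf\rangle=\langle f,f-Pf\rangle$. Let $u_1,u_2,\dots$ be a $\Phi$-orthonormal eigenbasis of $L$, with eigenvalues $0=\lambda_1<\lambda_2\le\cdots$. For $1\le k<|\mathcal S|$, let $\Pi_k$ be the $\Phi$-orthogonal projection onto $U_k=\mathrm{span}(u_1,\dots,u_k)$.

We measure high frequencies by the seminorm $N_j(g)=(\sum_{i>j}\lambda_i\langle g,u_i\rangle^2)^{1/2}$. Expanding in the eigenbasis gives, for $k\ge j$,

$$N_j(g)\le\sqrt{\mathcal E(g)},\qquad N_j(g)\le\frac{\|Lg\|_\Phi}{\sqrt{\lambda_{j+1}}},\qquad \|g-\Pi_kg\|_\Phi\le\frac{N_j(g)}{\sqrt{\lambda_{k+1}}}.\tag{3}$$

**Trimmed error.** For a subspace $U$ and $\delta\in(0,1]$, define

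$$\mathrm{err}_\delta(f,U)=\min_{B:\ \phi(B)\le\delta}\ \min_{w\in U}\ \|(f-w)\mathbf 1_{\mathcal S\setminus B}\|_\Phi .$$

This is the population objective of least trimmed squares (Rousseeuw, 1984).

## 3. Approximation Error

The main theorem uses only one property of a value function, namely that its *drift*

$$M(f):=\mathbb E_\phi\big[(Pf-f)_+\big]=\tfrac12\|f-Pf\|_1$$

is bounded. The two expressions agree because $f-Pf$ has mean zero. For policy evaluation, $M(v)=\frac12\|\bar r\|_1\le\frac12\|\bar r\|_\Phi$. Since a one-sided inequality suffices to bound the drift, control is covered as well.

**Proposition 3.1.** *Let the rewards lie in $[0,1]$. Then $M(f)\le1$ if $f$ is the differential or discounted value function of $\pi$, an optimal discounted or finite-horizon value function, or a solution of the average-reward optimality equation.*

### 3.1 Main Theorem

**Theorem 3.2.** *For every $f:\mathcal S\to\mathbb R$, every $\delta\in(0,1]$ and every $1\le k<|\mathcal S|$,*

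$$\mathrm{err}_\delta(f,U_k)\ \le\ \frac{7M(f)}{\sqrt{\delta\,\Lambda_k\lambda_{k+1}}}\ \le\ \frac{7k\,M(f)}{\lambda_{k+1}\sqrt\delta}.\tag{4}$$

*More precisely, for each $1\le j<|\mathcal S|$ there is a function $\tilde f$ with values in $[\min f,\max f]$ such that*

$$\phi(\tilde f\ne f)\le\delta,\qquad N_j(\tilde f)\le\frac{7j\,M(f)}{\sqrt{\delta\lambda_{j+1}}}.\tag{5}$$

The last bound in (4) involves neither the lower eigenvalues, nor the number of states, nor the size of $f$. By Chebyshev's inequality, it gives some $w\in U_k$ with $|f-w|\le7kM(f)/(\delta\lambda_{k+1})$ on states of total mass at least $1-2\delta$.

To interpret $\Lambda_k$, consider $j\le k$ internally well-connected rooms joined by narrowing doors. Then $\lambda_2\to0$ and (1) diverges, whereas $\lambda_{j+1}$ stays bounded below and (4) stays bounded. By Proposition 3.1, the same is true when $f$ is an optimal value function, however different the optimal policy is from $\pi$. The error is always weighted by the behavior distribution $\phi$.

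The proof has two steps, described in the next two subsections. We first show that $f$ stays close to at most $j$ levels on most states. We then replace the passages between these levels by ones adapted to $L$.

### 3.2 Concentration near Few Levels

A function of bounded drift can have arbitrarily large energy, but its energy per unit of height is bounded.

**Lemma 3.3.** *Let $J\subset\mathbb R$ be a finite union of bounded intervals, and suppose that $|\theta(s')-\theta(s)|\le|J\cap[s,s']|$ for all $s<s'$. Then $\mathcal E(\theta\circ f)\le M(f)\,|J|$.*

Consequently, $j+1$ well-separated levels with substantial mass would give $j+1$ disjoint test functions of low energy. The size of $\lambda_{j+1}$ rules this out.

**Lemma 3.4.** *For every $f$ and $1\le j<|\mathcal S|$ there is a nonempty set $Z\subseteq f(\mathcal S)$ of at most $j$ points such that $d(s)=\mathrm{dist}(s,Z)$ satisfies*

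$$\phi(d\circ f>t)\le\frac{4jM(f)}{t\,\lambda_{j+1}}\quad\text{for all }t>0,\qquad\quad \|d\circ f\|_\Phi^2\le\frac{2\mathcal E(f)}{\lambda_{j+1}}.$$

### 3.3 Passages between Levels

The levels may be arbitrarily far apart, so Lemma 3.4 alone does not place $f$ near $U_k$. The key point is that each passage can be replaced at a cost that does not depend on its height.

**Lemma 3.5.** *Let $\min f\le s<s'\le\max f$. There is $h:\mathcal S\to[0,s'-s]$, equal to $0$ on $\{f\le s\}$ and to $s'-s$ on $\{f\ge s'\}$, such that $\|Lh\|_1\le2M(f)$.*

This turns a bound on the directed operator $I-P$ into a bound on its symmetrization. A second modification on a small set upgrades the $L^1$ bound to an $L^2$ bound. It is a finite version of the decomposition of Brézis & Strauss (1973).

**Lemma 3.6.** *For every $h$ and $\delta\in(0,1]$ there is $\tilde h$ with values in $[\min h,\max h]$ such that $\phi(\tilde h\ne h)\le\delta$ and $\|L\tilde h\|_\Phi\le\|Lh\|_1/\sqrt\delta$.*

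### 3.4 Fitting the Coefficients

Trimmed least squares is a nonconvex problem. We give two simpler fitting rules. The first discards no state and only damps the usual coefficients.

**Theorem 3.7.** *Let $M\ge M(f)$ and $E\ge\mathcal E(f)$, with $M>0$. Set*

$$\ell=\log\Big(e+\frac{\sqrt{E\lambda_{k+1}}}{kM}\Big),\qquad w=\sum_{i\le k}e^{-\ell\lambda_i/\lambda_{k+1}}\langle f,u_i\rangle\,u_i .$$

*Then $\|f-w\|_1\le30\,kM\ell/\lambda_{k+1}$. For $f=v$ one may take $M=\|\bar r\|_\Phi$ and $E=M^2/\lambda_2$, which gives*

$$\|v-w\|_1\le\frac{30\,k\,\|\bar r\|_\Phi}{\lambda_{k+1}}\,\log\Big(e+\frac1k\sqrt{\frac{\lambda_{k+1}}{\lambda_2}}\Big).\tag{6}$$

*For $f=v_\gamma^*$ and rewards in $[0,1]$, one may take $M=1$ and $E=1/(1-\gamma)$.*

The second rule is ordinary least squares on a set of states chosen before the reward is known.

**Theorem 3.8.** *For every $1\le j<|\mathcal S|$ and $\delta\in(0,1]$ there is a set $B$ with $\phi(B)\le\delta$, depending only on $P$, $j$ and $\delta$, such that for every reward and every $k\ge j$,*

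$$\min_{w\in U_k}\|(v-w)\mathbf 1_{\mathcal S\setminus B}\|_\Phi\le\frac{15\,j^{3/2}\,\|\bar r\|_\Phi}{\sqrt{\delta\lambda_{j+1}\lambda_{k+1}}}.$$

**Learned features.** Suppose that $\lambda_k<\lambda_{k+1}$, and that GDO returns $\Phi$-orthonormal features $\widehat u_1,\dots,\widehat u_k$ with $\sum_{i\le k}(\mathcal E(\widehat u_i)-\lambda_i)<\epsilon$. Giorgi et al. (2026, Lemma 3.6) show that the projection onto their span $\widehat U$ is within $\sqrt{2\epsilon/(\lambda_{k+1}-\lambda_k)}$ of $\Pi_k$ in operator norm. Applying this to $\tilde f$, which satisfies $\|\tilde f\|_\Phi\le\|f\|_\infty$, yields

$$\mathrm{err}_\delta(f,\widehat U)\le\frac{7M(f)}{\sqrt{\delta\Lambda_k\lambda_{k+1}}}+\|f\|_\infty\sqrt{\frac{2\epsilon}{\lambda_{k+1}-\lambda_k}}.$$

## 4. Remarks on the Sharpness of the Bounds

All rewards in this section lie in $[0,1]$. The first result shows that (4) has the right dependence on each of its parameters, already for policy evaluation.

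**Theorem 4.1.** *Let $2\le j\le k$, $\mu\in(0,1/4]$ and $\delta\in(0,1/40]$. There are an ergodic chain with $\lambda_{j+1}=\lambda_{k+1}=\mu$ and a reward such that, for every choice of eigenbasis,*

$$\mathrm{err}_\delta(v,U_k)\ge\frac{j}{204\,\mu\sqrt\delta}\ge\frac1{204\sqrt{\delta\Lambda_k\lambda_{k+1}}}.$$

Taking $j=k$ and $\delta$ fixed, the worst-case price of irreversibility at typical states is a factor of order $k$ over the reversible rate $1/\lambda_{k+1}$. Letting $\delta\to0$ shows that no function of $k$ and $\lambda_{k+1}$ bounds the untrimmed error.

The logarithm in (6) is also necessary.

**Theorem 4.2.** *For all integers $k\ge2$ and $m\ge1$ there are an ergodic chain and a reward with*

$$\frac1{32}\le\lambda_{k+1}\le\frac12,\qquad\lambda_2\ge\frac{4^{-m}}{11k^2},\qquad\min_{w\in U_k}\|v-w\|_1\ge\frac{km}{32}.$$

On these chains the right side of (6) is $O(km)$.

The fitting rule matters, because least squares can spread the error of a few rare states over the whole space.

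**Proposition 4.3.** *There are eight-state ergodic chains and rewards, with $1/3\le\lambda_3<\lambda_4$ and $\lambda_2$ arbitrarily small, such that $|v-\Pi_3v|\ge1/(7\sqrt{\lambda_2})$ at every state.*

Finally, for control the exceptional set is needed even in a well-connected MDP.

**Proposition 4.4.** *For all $n>k\ge1$ there is an $n$-state MDP whose uniform policy has $\lambda_2=1/2$ and in which, for every choice of eigenbasis, some reward satisfies $\|v^*_\gamma-\Pi_kv^*_\gamma\|_\Phi\ge\frac12\sqrt{n-k}$ at $\gamma=1-1/n$.*

## 5. Related Works

Laplacian bases for value functions were developed by Mahadevan & Maggioni (2007), and Petrik (2007) gave an early analysis of their approximation error. The closest work is that of Giorgi et al. (2026), whose setting we adopt. Chandrasekar & Machado (2026) study control by projecting the *reward* onto the Laplacian basis. Their bound depends on the smoothness of the reward and grows like $1/(1-\gamma)$, and the resulting value function need not lie in the span of the features. We know of no earlier bound for general chains that is independent of both connectivity and horizon.

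In spectral graph theory, Kwok et al. (2013) use higher eigenvalues to improve Cheeger's inequality. Their Lemma 3.1 approximates a function by a step function, with squared error controlled by its energy. The second inequality of our Lemma 3.4 is their result up to constants, and our proof adapts their use of disjoint test functions. The first inequality replaces the energy, which can be of order $1/\lambda_2$, by the drift. Kwok et al. (2015) give related results for PageRank vectors, and Lau et al. (2022) for directed graphs. These works bound the quality of cuts, rather than the distance to an eigenspace.

Several of our tools come from the theory of equations with integrable data. Lemma 3.3 is a version for non-reversible chains of the truncation estimate used by Boccardo & Gallouët (1989). It is also related to the PageRank drop lemma of Andersen & Chung (2007). Lemma 3.5 combines it with the classical Dirichlet principle. The decomposition in Lemma 3.6 has recently been used to prove weak-type inequalities (Bañuelos et al., 2026), including on graphs (Wang, 2026). We prove it only for completeness.

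## 6. Conclusion

We showed that the effect of poor connectivity on a Laplacian representation can be confined to rare states. On the remaining states, the error is governed by $\max_{j\le k}\lambda_{j+1}/j^2$, both for policy evaluation and for optimal value functions. Over all states, connectivity enters the mean absolute error only through a logarithm. Both statements are sharp.

Two questions remain. For a reward-independent exceptional set, our results place the exponent of $j$ in Theorem 3.8 between $1$ and $3/2$. Also, our bounds concern approximation under $\phi$ and do not imply that a greedy policy performs well. In our examples the exceptional states are doorways, which suggests supplementing Laplacian features with a separate treatment of these states.

## Impact Statement

This work is mathematical, and we foresee no direct societal effects.

## Appendix A. Proofs of Section 3

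### Proof of Theorem 3.2

Write $M=M(f)$. If $M=0$, then $Pf=f$, so $f$ is constant and there is nothing to prove. Otherwise take $Z$ and $d$ from Lemma 3.4, and set

$$t=\frac{8jM}{\delta\lambda_{j+1}},\qquad J=\{s:d(s)\le t\}.$$

Then $\phi(f\notin J)\le\delta/2$ and $|J|\le2jt$. Let $z=\min Z$ and $\theta(s)=z+\int_z^s\mathbf 1_J$. By (3) and Lemma 3.3,

$$N_j(\theta\circ f)\le\sqrt{2jtM}=\frac{4jM}{\sqrt{\delta\lambda_{j+1}}}.\tag{7}$$

The set $\mathbb R\setminus J$ has at most $j-1$ bounded components $(s_i,s_i')$, all contained in $[z,\max Z]$. For every $s\in J$,

$$s=\theta(s)+\sum_i(s_i'-s_i)\,\mathbf 1\{s\ge s_i'\}.$$

Let $h_i$ be the function that Lemma 3.5 gives for $(s_i,s_i')$, and let $h=\sum_ih_i$. Then $f=\theta\circ f+h$ on $\{f\in J\}$, and $\|Lh\|_1\le2jM$.

Apply Lemma 3.6 to $h$ with parameter $\delta/2$. By (3), the resulting function satisfies

$$N_j(\tilde h)\le\frac{2\sqrt2\,jM}{\sqrt{\delta\lambda_{j+1}}}.\tag{8}$$

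Define $\tilde f=\theta\circ f+\tilde h$. It agrees with $f$ outside $\{f\notin J\}\cup\{\tilde h\ne h\}$, a set of mass at most $\delta$. Adding (7) and (8) proves (5), since $4+2\sqrt2<7$.

The range of $\tilde f$ is as claimed, because $\theta$ is nondecreasing and

$$0\le\tilde h\le\sum_i(s_i'-s_i),\qquad\theta(\min f)\ge\min f,\qquad\theta(\max f)+\sum_i(s_i'-s_i)\le\max f.$$

To obtain (4), choose $j\le k$ attaining $\Lambda_k$, take $w=\Pi_k\tilde f$ and $B=\{\tilde f\ne f\}$, and use the last inequality of (3). ∎

### Proof of Proposition 3.1

It suffices to show that $Pf-f\le1$ pointwise.

- For the differential value function, $Pv-v=-\bar r\le1$.
- Both discounted value functions satisfy $f\ge r+\gamma Pf$ and $f\le1/(1-\gamma)$. Hence $Pf-f\le(1-\gamma)Pf\le1$.
- The optimal $H$-step values satisfy $V_H+1\ge V_{H+1}\ge r+PV_H$.
- A solution of the average-reward optimality equation satisfies $f+\rho^*\ge r+Pf$, where the optimal gain $\rho^*$ is at most $1$. ∎

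### Proof of Lemma 3.3

Let $G$ be an antiderivative of $G'(s)=|J\cap(-\infty,s]|$. For $s,s'$ in either order, let $A$ be the part of $J$ between them. Taylor's formula gives

$$G(s')-G(s)-G'(s)(s'-s)=\int_A|s'-\tau|\,d\tau\ge\tfrac12|A|^2\ge\tfrac12\big(\theta(s')-\theta(s)\big)^2 .$$

The first inequality holds because $A$ lies on one side of $s'$.

Put $s=f(X)$ and $s'=f(Y)$, with $(X,Y)$ as in (2), and take expectations. The terms $G(f(Y))$ and $G(f(X))$ cancel by stationarity. Since $0\le G'\le|J|$, we obtain

$$\mathcal E(\theta\circ f)\le\langle G'\circ f,\ f-Pf\rangle\le|J|\,\mathbb E_\phi[(f-Pf)_+]=|J|\,M(f).\qquad∎$$

### Proof of Lemma 3.4

Consider the finitely many closed intervals $I$ with endpoints in $f(\mathcal S)$, including single points. Call $I$ *slow* if some $g$ supported in $f^{-1}(I)$ satisfies $\mathcal E(g)<\frac12\lambda_{j+1}\|g\|_\Phi^2$. The interval $[\min f,\max f]$ is slow, as $g=\mathbf 1$ shows.

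There are no $j+1$ disjoint slow intervals. Otherwise their witnesses $g_i$ would have disjoint supports, so for any $x,y$ at most two of the differences $g_i(x)-g_i(y)$ would be nonzero. Every nonzero combination $g=\sum_ic_ig_i$ would then satisfy

$$\mathcal E(g)\le2\sum_ic_i^2\,\mathcal E(g_i)<\lambda_{j+1}\|g\|_\Phi^2,$$

contradicting the Courant–Fischer theorem.

Now pick a slow interval with the smallest right endpoint, put this endpoint in $Z$, discard all slow intervals containing it, and repeat. The picked intervals are disjoint, so $Z$ has at most $j$ points. By construction, $Z$ meets every slow interval.

Let $C$ be a component of $\mathbb R\setminus Z$. It contains no slow interval, so

$$\|g\|_\Phi^2\le\frac{2\mathcal E(g)}{\lambda_{j+1}}\qquad\text{for all $g$ supported in }f^{-1}(C).\tag{9}$$

The function $\theta_C=\min(d,t)\mathbf 1_C$ satisfies the hypothesis of Lemma 3.3 with $J=C\cap\{d\le t\}$. These sets have total length at most $2jt$. Summing (9) over $C$ gives

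$$t^2\,\phi(d\circ f>t)\le\sum_C\|\theta_C\circ f\|_\Phi^2\le\frac{4jt\,M(f)}{\lambda_{j+1}},$$

which is the first claim.

For the second, let $d_C=d\,\mathbf 1_C$. We claim that $\sum_C(d_C(s)-d_C(s'))^2\le(s-s')^2$. If $s$ and $s'$ lie in the same component, this holds because $d$ is $1$-Lipschitz. Otherwise the closed interval between them meets $Z$, so $d(s)+d(s')\le|s-s'|$, which again suffices. Hence $\sum_C\mathcal E(d_C\circ f)\le\mathcal E(f)$. Summing (9) for $g=d_C\circ f$ completes the proof. ∎

### Proof of Lemma 3.5

Let $h$ minimize $\mathcal E$ among the functions with the prescribed values on $\{f\le s\}$ and $\{f\ge s'\}$. Clipping does not increase energy, so the minimum is attained by some $h$ with $0\le h\le s'-s$. One competitor is $f-s$ clipped to this range. Lemma 3.3 therefore gives $\mathcal E(h)\le M(f)(s'-s)$.

By minimality, $Lh=0$ on $\{s<f<s'\}$. Since $I-L$ is stochastic, $Lh\ge0$ on $\{f\ge s'\}$, where $h$ is maximal. Likewise, $Lh\le0$ on $\{f\le s\}$. As $Lh$ has mean zero,

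$$\mathcal E(h)=\langle h,Lh\rangle=(s'-s)\,\mathbb E_\phi[(Lh)_+]=\tfrac12(s'-s)\|Lh\|_1 .$$

Comparing with the upper bound on $\mathcal E(h)$ proves the claim. ∎

### Proof of Lemma 3.6

We may assume that $\alpha:=\|Lh\|_1/\delta$ is positive. Let $\tilde h$ minimize the coercive convex function

$$g\mapsto\tfrac12\mathcal E(g)+\alpha\|g-h\|_1 .$$

Clipping to $[\min h,\max h]$ increases neither term, so we may take $\tilde h$ with values in this range. Put $q=h-\tilde h$. The optimality conditions say that $|L\tilde h|\le\alpha$ everywhere, and that $L\tilde h=\alpha\,\mathrm{sign}(q)$ wherever $q\ne0$.

Let $\sigma=\mathrm{sign}(L\tilde h)$. If $q(x)>q(y)$, then $q(x)>0$ or $q(y)<0$, and in both cases $\sigma(x)\ge\sigma(y)$. By (2), $\langle\sigma,Lq\rangle\ge0$. Thus

$$\|L\tilde h\|_1=\langle\sigma,L\tilde h\rangle\le\langle\sigma,Lh\rangle\le\|Lh\|_1 .$$

It follows that $\phi(q\ne0)\le\|Lh\|_1/\alpha=\delta$ and $\|L\tilde h\|_\Phi^2\le\alpha\|Lh\|_1=\|Lh\|_1^2/\delta$. ∎

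### Proof of Theorem 3.7

Set $\beta=kM/\lambda_{k+1}$, $\eta=\sqrt{E/\lambda_{k+1}}$ and $T=\ell/\lambda_{k+1}$. Then $\ell\ge1$ and $\eta\le\beta e^\ell$. The matrix $H=e^{-TL}$ is stochastic with stationary distribution $\phi$, and $w=H\Pi_kf$. By (3),

$$\|Hf-w\|_1\le e^{-\ell}\|f-\Pi_kf\|_\Phi\le e^{-\ell}\eta\le\beta.\tag{10}$$

It remains to bound $\|f-Hf\|_1$. Take $Z$ and $d$ from Lemma 3.4 with $j=k$. Then $\phi(d\circ f>t)\le\min\{1,\,4\beta/t,\,2\eta^2/t^2\}$. Integrating in $t$, with breakpoints $4\beta$ and $4\beta e^{2\ell}$, gives

$$\|d\circ f\|_1\le4\beta+8\beta\ell+\tfrac12\beta\le\tfrac{25}2\beta\ell.\tag{11}$$

Let $I_1,I_2,\dots$ be the at most $k-1$ intervals between consecutive points of $Z$, and let $\theta_i(s)=|I_i\cap(-\infty,s]|$. We claim that for $s<s'$,

$$s'-s\le d(s)+d(s')+2\sum_i\frac{(\theta_i(s')-\theta_i(s))^2}{|I_i|}.\tag{12}$$

Cut $[s,s']$ at the points of $Z$. A piece that covers at least half of some $I_i$ has length at most the $i$-th term of the sum, including the factor $2$. There are two cases for the other pieces.

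- If $[s,s']$ meets $Z$, only an initial piece from $s$ to $Z$ and a final piece from $Z$ to $s'$ can remain. When they do, their lengths are $d(s)$ and $d(s')$, respectively.
- If $[s,s']$ misses $Z$, it is a single piece. If $s$ and $s'$ share a nearest point of $Z$, the triangle inequality gives (12). Otherwise they lie in opposite halves of some $I_i$, and $d(s)+d(s')=|I_i|-(s'-s)\ge s'-s$, since the piece covers less than half of $I_i$.

This proves (12).

Now let $X\sim\phi$ and $X'\sim H(X,\cdot)$. Every $g$ satisfies

$$\mathbb E[(g(X)-g(X'))^2]=2\langle g,g-Hg\rangle\le2T\mathcal E(g),$$

and Lemma 3.3 gives $\mathcal E(\theta_i\circ f)\le M|I_i|$. By (11) and (12),

$$\|f-Hf\|_1\le\mathbb E|f(X)-f(X')|\le2\|d\circ f\|_1+4kTM\le29\beta\ell .$$

Adding (10) proves the bound.

For $f=v$, we have $\mathcal E(v)=\langle v,\bar r\rangle\le\|\bar r\|_\Phi\sqrt{\mathcal E(v)/\lambda_2}$, so $\mathcal E(v)\le\|\bar r\|_\Phi^2/\lambda_2$. For $f=v^*_\gamma$, use Proposition 3.1 and Lemma 3.3 with $J=[0,1/(1-\gamma)]$. ∎

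### Proof of Theorem 3.8

Write $v[g]$ for the differential value function of a mean-zero reward $g$. It is linear in $g$. If $g\perp U_j$, then by (3),

$$\mathcal E(v[g])=\langle v[g]-\Pi_jv[g],\,g\rangle\le\|g\|_\Phi\sqrt{\mathcal E(v[g])/\lambda_{j+1}}.$$

Hence $N_j(v[g])\le\|g\|_\Phi/\sqrt{\lambda_{j+1}}$, and such rewards need no exceptional set.

We treat $V_0=\mathrm{span}(u_2,\dots,u_j)$ in rounds. Suppose that $V_m\ne\{0\}$ and $\dim V_m\le j4^{-m}$. Set

$$\delta_m=\frac{2^{m-1}\delta}{j}\le1,\qquad K_m=\frac{49j^2}{4\delta_m\lambda_{j+1}}.$$

For each $g$ in an orthonormal basis of $V_m$, apply (5) to $v[g]$ with parameter $\delta_m$, noting that $M(v[g])\le1/2$. Extend the modified functions linearly to a map $T_m$ on $V_m$. Then $T_mg=v[g]$ for all $g\in V_m$ outside a single set $B_m$, of mass at most $\delta_m\dim V_m\le2^{-m-1}\delta$.

The quadratic form $g\mapsto N_j(T_mg)^2$ on $V_m$ has trace at most $K_m\dim V_m$. Let $V_{m+1}$ be the span of its eigenvectors with eigenvalue above $4K_m$. Then $\dim V_{m+1}\le\frac14\dim V_m$, so the process ends. The set $B=\bigcup_mB_m$ has mass at most $\delta$.

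Decompose any centered reward orthogonally as $\bar r=g_\perp+\sum_mg_m$, with $g_\perp\perp U_j$ and $g_m\in V_m\cap V_{m+1}^\perp$. The function $\tilde v=v[g_\perp]+\sum_mT_mg_m$ equals $v$ outside $B$. By the triangle and Cauchy–Schwarz inequalities,

$$N_j(\tilde v)^2\le\Big(\frac1{\lambda_{j+1}}+\sum_m4K_m\Big)\|\bar r\|_\Phi^2\le\frac{197j^3}{\delta\lambda_{j+1}}\|\bar r\|_\Phi^2 .$$

Take $w=\Pi_k\tilde v$ and apply (3). ∎

## Appendix B. Proofs of Section 4

### B.1 Corridors with One-Way Doors

The first three results use one construction. Choose positive weights $c_1,\dots,c_n$, set $c_0=c_{n+1}=0$, and choose $\omega_i>c_i+c_{i+1}$ for $0\le i\le n$. The states are *rooms* $0,\dots,n$ and *doors* $a_i,b_i$ for $1\le i\le n$. *Link* $i$ is the cycle $i-1\to a_i\to i\to b_i\to i-1$, with

$$P(i-1,a_i)=\frac{c_i}{\omega_{i-1}},\qquad P(a_i,i)=1,\qquad P(i,b_i)=\frac{c_i}{\omega_i},\qquad P(b_i,i-1)=1 .$$

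The remaining probability at each room is a self-loop. The chain is ergodic. With $W=\sum_i\omega_i+2\sum_ic_i$, its stationary distribution is $\phi(i)=\omega_i/W$ and $\phi(a_i)=\phi(b_i)=c_i/W$. Its energy is

$$W\mathcal E(g)=\frac12\sum_{i=1}^nc_i\sum_{x\in\{a_i,b_i\}}\Big[(g(x)-g(i-1))^2+(g(x)-g(i))^2\Big].\tag{13}$$

After symmetrization, $a_i$ and $b_i$ have the same neighbors with the same weights. Thus $\mathbf 1_{a_i}-\mathbf 1_{b_i}$ is an eigenvector of $L$ with eigenvalue $1$. By orthogonality, *every eigenvector with eigenvalue below $1$ takes equal values at $a_i$ and $b_i$*.

The value function does distinguish the two doors. Our weights will be symmetric under reflection of the corridor. Give reward $\frac12$ at the doors and $\frac12+\frac12\mathrm{sign}(i-n/2)$ at room $i$, so that the average reward is $\frac12$. The Poisson equation at the doors gives $v(a_i)=v(i)$ and $v(b_i)=v(i-1)$. With $D_i=v(a_i)-v(b_i)$, the equation at room $i$ reads $\omega_i\bar r(i)=c_iD_i-c_{i+1}D_{i+1}$. Therefore

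$$c_iD_i=\sum_{l\ge i}\omega_l\,\bar r(l)=-\sum_{l<i}\omega_l\,\bar r(l).\tag{14}$$

### B.2 Proof of Theorem 4.1

Take $n=j-1$, $\omega_i=1$ and $c_i=p:=9\delta<1/4$. Then $W\le3j/2$, and (14) gives $D_i=\min(i,j-i)/(2p)$.

By (13), functions supported on the rooms have Rayleigh quotient at most $2p$, and functions supported on the doors have Rayleigh quotient $1$. By Courant–Fischer, the corridor has $j$ eigenvalues below $1/2$, and all the others are at least $1$.

Add a second coordinate $y\in\{0,\dots,k\}$, and let $K$ be the kernel that resamples it uniformly. Consider the chain

$$P'=(1-3\mu)I+2\mu\,P\otimes I+\mu\,I\otimes K,$$

with the reward depending only on the first coordinate. Its value function is $v/(2\mu)$, and its Laplacian is $2\mu L\otimes I+\mu I\otimes(I-K)$. This Laplacian has $j$ eigenvalues below $\mu$, followed by $k$ eigenvalues equal to $\mu$. So $\lambda_{j+1}=\lambda_{k+1}=\mu$ for the new chain.

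The functions $(\mathbf 1_{a_i}-\mathbf 1_{b_i})\otimes g$ lie in the sum of the eigenspaces for $2\mu$ and $3\mu$. Hence every $w\in U_k$ takes equal values on each pair $\{(a_i,y),(b_i,y)\}$.

At least $\lfloor j/2\rfloor\ge j/3$ indices satisfy $j/4\le i\le3j/4$. On the corresponding pairs, the two true values differ by at least

$$D:=\frac{j}{16\mu p}=\frac{j}{144\mu\delta}.$$

Define the weight of a pair as the stationary mass of either of its two states. These pairs have total weight at least $jp/(3W)\ge2\delta$. A set $B$ of mass at most $\delta$ meets pairs of total weight at most $\delta$. Each remaining pair contributes at least $D^2/2$ times its weight to the squared error. The trimmed error is therefore at least $D\sqrt{\delta/2}\ge j/(204\mu\sqrt\delta)$.

The second inequality follows from $\Lambda_k\ge\mu/j^2$. ∎

### B.3 Proof of Theorem 4.2

Take $n=2m(k-1)$, and call the $k$ rooms $0,2m,\dots,n$ *hubs*. Of the two rooms of link $i$, let $i^-$ be the one closer to the set of hubs and $i^+$ the other. Set

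$$c_i=4^{-\mathrm{dist}(i^-,\,\mathrm{hubs})},\qquad\omega_i=2(c_i+c_{i+1}),$$

where distances are between room indices. Then $W=6\sum_ic_i\le16(k-1)$.

**The eigenvalue $\lambda_{k+1}$.** Functions supported on the $n+1\ge k+1$ rooms have Rayleigh quotient $1/2$. Hence $\lambda_{k+1}\le1/2$.

For the lower bound, let $g$ vanish on the hubs, and put

$$S^\pm=\sum_ic_i\,g(i^\pm)^2,\qquad\Delta=\sum_ic_i\big(g(i^+)-g(i^-)\big)^2 .$$

By (13), $\Delta\le2W\mathcal E(g)$. If $i^-$ is not a hub, it is the outer room of the next link toward the hub, whose weight is $4c_i$. Thus $S^-\le S^+/4$. Together with $\sqrt{S^+}\le\sqrt\Delta+\sqrt{S^-}$, this gives $S^+\le8W\mathcal E(g)$ and $S^-\le2W\mathcal E(g)$.

The rooms contribute $2(S^++S^-)\le20W\mathcal E(g)$ to $W\|g\|_\Phi^2$. At a door $x$ of link $i$, use $g(x)^2\le2(g(x)-g(i^-))^2+2g(i^-)^2$. The doors then contribute at most $4W\mathcal E(g)+4S^-\le12W\mathcal E(g)$. So $\|g\|_\Phi^2\le32\,\mathcal E(g)$ on a subspace of codimension $k$, and $\lambda_{k+1}\ge1/32$.

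**The eigenvalue $\lambda_2$.** Any two states $x,y$ are joined by an undirected path that uses at most two edges of each link. By (13) and Cauchy–Schwarz, every $g$ satisfies

$$(g(x)-g(y))^2\le4W\mathcal E(g)\sum_i\frac1{c_i}\le44k^24^m\,\mathcal E(g),$$

where we used $\sum_i1/c_i\le\frac23(k-1)4^m$. A variance is at most a quarter of the squared range, so $\lambda_2\ge4^{-m}/(11k^2)$.

**The error.** Since $\lambda_k<1$, every $w\in U_k$ satisfies $w(a_i)=w(b_i)$. Hence $\|v-w\|_1\ge W^{-1}\sum_ic_i|D_i|$.

Suppose that $(q-1)m<i\le qm$, with $1\le q\le k-1$. The rooms $l<i$ all have $\bar r(l)=-1/2$, and they include at least $q/2$ hubs, each of weight at least $2$. By (14), $c_iD_i\ge q/2$. The right half of the corridor is symmetric, so

$$\|v-w\|_1\ge\frac{2m}{16(k-1)}\sum_{q=1}^{k-1}\frac q2=\frac{km}{32}.\qquad∎$$

### B.4 Proof of Proposition 4.3

Take $n=1$, $\omega_0=\omega_1=1$ and $c_1=p\le1/3$. The eigenvalues of the corridor are $0,p,1,1+p$. The eigenvector for $p$ is the difference of the indicators of the two rooms.

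Add a coordinate $y\in\{\pm1\}$ with uniform resampling kernel $K$, and let $P'=\frac12P\otimes I+\frac12I\otimes K$. Its Laplacian has eigenvalues $0,p/2,1/2,1/2$ and four larger ones. An orthonormal basis of the eigenspace for $1/2$ consists of the coordinate function $y$ and

$$\xi=\sqrt{(1+p)/p}\,\big(\mathbf 1_{a_1}-\mathbf 1_{b_1}\big).$$

By (14), the value function of $P'$ is a multiple of $u_2$ plus $\kappa\xi$, where $\kappa=1/(2\sqrt{p(1+p)})$.

Let $u=(\xi+y)/\sqrt2$. Projecting the value function onto $\mathrm{span}(\mathbf 1,u_2,u)$ leaves the residual $\kappa(\xi-y)/2$. We have $\xi=0$ on the rooms and $|\xi|\ge2$ on the doors. The absolute value of the residual is therefore at least

$$\frac\kappa2>\frac1{7\sqrt{p/2}}$$

at every state.

It remains to break the tie between the two eigenvalues $1/2$. The kernel

$$Q(x,x')=\phi(x')\Big(1+\frac{u(x)u(x')}{\|u\|_\infty^2}\Big)$$

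is stochastic and reversible with respect to $\phi$. It fixes $\mathbf 1$, multiplies $u$ by a positive number, and annihilates their orthogonal complement. For small $\tau>0$, the chain $(1-\tau)P'+\tau Q$ thus has first eigenvectors $\mathbf 1,u_2,u$, with $1/3\le\lambda_3<\lambda_4$. Its value function and its $\lambda_2$ are continuous at $\tau=0$, so the strict inequality above persists. Letting $p\to0$ makes $\lambda_2$ arbitrarily small. ∎

### B.5 Proof of Proposition 4.4

Take two actions, one that stays in place and one that jumps to a uniformly random state. Under the uniform policy, $\phi$ is uniform and every nonzero eigenvalue equals $1/2$.

Since $\sum_x\|(I-\Pi_k)\mathbf 1_x\|_\Phi^2=(n-k)/n$, some state $x$ satisfies $\|(I-\Pi_k)\mathbf 1_x\|_\Phi\ge\sqrt{n-k}/n$. Give reward $1$ at $x$ and $0$ elsewhere. It is optimal to jump until $x$ is reached and then to stay. For $\gamma=1-1/n$, the optimal value is $n$ at $x$ and $n\gamma/(1+\gamma)\le n/2$ elsewhere. Thus $v_\gamma^*$ is a constant plus $c\,\mathbf 1_x$ with $c\ge n/2$, and the claim follows. ∎
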